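# A PIECEWISE LINEAR P-FUNCTION REPRESENTED BY NO P-MATRIX LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kaneko and Pang showed that a separable piecewise linear complementarity problem whose Jacobian matrices are P-matrices is an n by dn linear complementarity problem (LCP) with the P-property. We ask whether auxiliary variables can remove the need for separability. First, we show that they can for functions of two variables. Next, we prove a mean value theorem for functions represented by LCP's with sufficient matrices. With it we obtain an explicit function on $R^4$, having five linear pieces and P-matrix Jacobians, which is represented by no LCP with a P-matrix, or even a sufficient matrix, of any order. Finally, we consider subdivisions by the cylinders over the pointed sectors of a planar fan. P-matrix representations exist for all functions with P-matrix Jacobians on these subdivisions, in all dimensions, exactly when the fan has at most four sectors.

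## 1. INTRODUCTION

Let $F:R^n\to R^n$ be *piecewise linear*, that is, continuous and affine on each of finitely many full-dimensional convex polyhedra covering $R^n$. A *representation* of $F$ is a system

$$u=a+Ax+Bz,\tag{1.1a}$$
$$w=b+Cx+Dz,\tag{1.1b}$$
$$w\ge0,\quad z\ge0,\quad w^Tz=0,\tag{1.1c}$$

in auxiliary $m$-vectors $w$ and $z$, which is solvable for every $x$ and all of whose solutions have $u=F(x)$. No bound is placed on $m$. The *matrix* of the representation is

$$L=\begin{pmatrix}A&B\\ C&D\end{pmatrix}.$$

A representation converts the complementarity problem

$$s+F(x)\ge0,\quad x\ge0,\quad x^T(s+F(x))=0\tag{1.2}$$

into an LCP with the matrix $L$, for all $s$ at once. We speak of a *P-representation* if $L$ is a P-matrix, i.e., has positive principal minors. The LCP can then be solved by principal pivoting with diagonal pivots alone.

We say that $F$ has the *P-property* if all its Jacobian matrices are P-matrices. This is necessary for a P-representation to exist, since the Jacobians are Schur complements in principal submatrices of $L$. Our subject is the converse.

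Kaneko [7] introduced the P-property for the n by dn LCP. Kaneko and Pang [8] identified that problem with (1.2) for separable $F$. They regarded separability as a severe restriction, and raised the question of how their conversion compares with the general one of Eaves and Lemke [4].

It has long been known that arbitrary piecewise linear systems can be written as LCP's [4, 13], but these constructions do not promise a P-matrix. Griewank, Bernt, Radons and Streubel [6] study solvability conditions for a given representation. Borzechowski et al. [1] reduce the generalized LCP of P-type to the ordinary one. We know of no earlier result deciding whether every function with the P-property has *some* P-representation.

We establish the following.

(i) For $n\le2$, every function with the P-property has a P-representation (Theorem 1).

(ii) For every $n\ge4$, some five-piece function with the P-property has none. It does not even have a representation with a *sufficient* matrix. This is the class of [3], which contains the P-matrices and the positive semi-definite matrices. Nor does any function within bounded distance of it (Theorem 3 and Corollary 1).

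(iii) For subdivisions induced by a planar fan, the obstruction to P-representation occurs in some dimension if and only if the fan has at least five sectors (Theorem 4).

Thus the limitation noted in [8] is intrinsic: enlarging the problem does not, in general, bring (1.2) within the reach of the P-matrix theory. These results concern representations in the sense of (1.1), not computational reductions between individual instances. We leave the case $n=3$ open.

Section 2 treats separable functions and proves (i). Section 3 derives the necessary condition behind the negative results. Section 4 contains the example and the proof of (iii).

## 2. FUNCTIONS WITH P-REPRESENTATIONS

Call a pair of vectors $(\xi,\eta)$ *sign-reversing* if $\xi_i\eta_i\le0$ for all $i$. We use the following standard facts [2].

- A matrix $L$ is a P-matrix if and only if $(p,Lp)$ is sign-reversing only for $p=0$.
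- An LCP with a P-matrix has exactly one solution.
- P-matrices are preserved by taking principal submatrices, by taking Schur complements of principal submatrices, and by adding nonnegative diagonal matrices.

The relation $z=\sigma^+=\max(\sigma,0)$ is equivalent to $w=z-\sigma\ge0$, $z\ge0$, $wz=0$. We write $\dot z,\dot w,\dot\sigma,\ldots$ for the variables of the associated homogeneous linear equations. Since $\dot w=\dot z-\dot\sigma$,

$$\dot z\dot w\le0\quad\text{implies}\quad\dot z=\theta\dot\sigma\ \text{ for some }\theta\in[0,1].\tag{2.1}$$

### 2.1 Separable Functions

The next statement is a variant of the conversion in [7, 8].

**Proposition 1.** *A piecewise linear function $F(x)=\sum_jg_j(x_j)$ with the P-property has a P-representation.*

*Proof.* Let $g_j$ have breakpoints $\beta_1<\dots<\beta_d$ and successive slope vectors $c_0,\dots,c_d$. Put $z_1=(x_j-\beta_1)^+$ and $z_i=(z_{i-1}-\beta_i+\beta_{i-1})^+$ for $i>1$. Up to a constant,

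$$g_j(x_j)=c_0x_j+\sum_i(c_i-c_{i-1})z_i.$$

Doing this for each $j$ gives a representation.

Suppose that $(\dot x,\dot u)$ and $(\dot z,\dot w)$ are sign-reversing. By (2.1), $\dot u=J\dot x$, where column $j$ of $J$ is a convex combination of the slopes of $g_j$. Minors are linear in each column, so $J$ is a P-matrix. Hence $\dot x=0$, and then $\dot z=0$ by (2.1). ∎

Suppose some arguments of a function with a P-representation are made auxiliary, either by imposing complementarity on them or by setting the corresponding components of $u$ to zero. The function that remains again has a P-representation, whose matrix is $L$ or a Schur complement in $L$. So n by dn LCP's with the P-property represent nothing more than ordinary LCP's with P-matrices do.

### 2.2 Functions of Two Variables

A *chord* of $F$ is a vector $(x-x',F(x)-F(x'))$ with $x\ne x'$. The following well-known lemma says that the P-property makes $F$ a P-function.

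**Lemma 1.** *A function with the P-property has no sign-reversing chord.*

*Proof.* Suppose that $x,x'$ give such a chord, and let $S=\{i:x_i\ne x_i'\}$. Then $F_S(x)+\Theta x_S=F_S(x')+\Theta x'_S$ for a nonnegative diagonal matrix $\Theta$. Fix the coordinates outside $S$. The map $x_S\mapsto F_S(x)+\Theta x_S$ has the P-property and is not injective. This contradicts the theorem of Fujisawa and Kuh [5] that a piecewise linear map whose Jacobians have positive leading principal minors is a homeomorphism. ∎

**Theorem 1.** *If $n\le2$, every function with the P-property has a P-representation.*

*Proof.* Proposition 1 covers $n=1$. Let $n=2$, and let $\Gamma\subset R^4$ be the graph of $F$. The sign-reversing vectors form four closed orthants $\pm K_1,\pm K_2$.

Let $\mathcal C$ be the closure of the set of multiples of chords. We claim that $\mathcal C\cap K_k=\{0\}$ for $k=1,2$. Otherwise, normalized chords $c_\nu$ converge to a unit vector $c\in K_k$. Choose linear maps $T_\nu\to I$ with $T_\nu c_\nu=c$. For large $\nu$, the $x$-part of $T_\nu(x,F(x))$ differs from the identity by a contraction. Thus $T_\nu\Gamma$ is the graph of a piecewise linear function, whose Jacobians are close to those of $F$. This function has the P-property and a sign-reversing chord, contrary to Lemma 1.

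We may therefore choose a convex polyhedral cone $K$ containing $K_k\setminus\{0\}$ in its interior, with $K\cap\mathcal C=\{0\}$. Fix $e$ in the interior of $K$ and put

$$\psi_k(y)=\sup\{t:\ y-te\in\Gamma+K\}.$$

This function vanishes on $\Gamma$, because no chord lies in $K$.

Now $\Gamma$ is a finite union of convex polyhedra $\Gamma_j$. Each $\Gamma_j+K$ is a proper subset of $R^4$, given by finitely many inequalities $g^Ty\ge\beta$ with $g$ nonnegative on $K$ and $g^Te=1$. Consequently $\psi_k$ is a maximum of minima of affine functions $g^Ty-\beta$, and

$$\text{each such }g\text{ is positive on }K_k\setminus\{0\}.\tag{2.2}$$

Evaluate $\psi_1$ and $\psi_2$ by the rules

$$\max(\alpha,\alpha')=\alpha+(\alpha'-\alpha)^+,\qquad\min(\alpha,\alpha')=\alpha-(\alpha-\alpha')^+,$$

with one auxiliary pair for each positive part. The conditions $\psi_1=\psi_2=0$ become two linear equations in $(x,u,z)$.

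Consider a solution of all the homogeneous equations in which $(\dot x,\dot u)$ and $(\dot z,\dot w)$ are sign-reversing. By (2.1), $\bar g_k^T(\dot x,\dot u)=0$ for $k=1,2$, where $\bar g_k$ is a convex combination of the vectors $g$ occurring in $\psi_k$. By (2.2), $(\dot x,\dot u)=0$, and then $\dot z=0$.

The special case $\dot x=0$, $\dot z=0$ shows that the two equations can be solved for $u$. After this elimination we have a system (1.1), and the preceding paragraph shows that its matrix is a P-matrix. For each $x$ it has exactly one solution. That solution has $u=F(x)$, because $\psi_1$ and $\psi_2$ vanish on $\Gamma$. ∎

## 3. A MEAN VALUE THEOREM

By a theorem of Väliaho [12], $L$ is sufficient if and only if there is a constant $\kappa>0$ such that

$$\sum_i\big(-p_i(Lp)_i\big)^+\le\kappa\sum_i\big(p_i(Lp)_i\big)^+\quad\text{for all }p.\tag{3.1}$$

This property passes to principal submatrices. Sufficient matrices are $P_0$-matrices, i.e., have nonnegative principal minors. Adding a positive diagonal matrix to a $P_0$-matrix gives a P-matrix [2].

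It is a classical device of network theory to replace each scalar nonlinearity by its secant (see [10]). For a P-representation, this places any chord in the graph of a P-matrix. We shall see that, for a sufficient matrix and after passage to a limit, the same can be done while retaining a whole subspace along which $F$ is invariant.

**Theorem 2.** *Let $F$ be piecewise linear, and let $W$ be a subspace such that*

$$F(y+tx)=F(y)+tF(x)\quad\text{for all }y\in W,\ x\in R^n,\ t\ge0.\tag{3.2}$$

*Suppose that $L$ is sufficient and that (1.1) has a solution with $u=F(x)$ for every $x$ in some open set meeting $W$. Then for any $x,x'\in R^n$ there is an $n$-dimensional subspace of $R^{2n}$ which is a limit of graphs of $P_0$-matrices and contains*

$$(x-x',\,F(x)-F(x'))\quad\text{and}\quad(y,F(y))\ \text{ for all }y\in W.$$

The proof uses the following estimate.

**Lemma 2.** *Let $L$ satisfy (3.1), and let $\Theta$ be a positive diagonal matrix of order $m$. Then $J=A-B(D+\Theta)^{-1}C$ is a $P_0$-matrix. If $L(\xi,\zeta)=(\eta,\omega)$, the squared distance from $(\xi,\eta)$ to the graph of $J$ is at most $\frac\kappa2E(\zeta,\omega)$, where*

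$$E(\zeta,\omega)=\sum_i(\omega_i+\Theta_i\zeta_i)^2/\Theta_i .$$

*Proof.* For $\varepsilon>0$, $J+\varepsilon I$ is a Schur complement in the P-matrix $L+\operatorname{diag}(\varepsilon I,\Theta)$. So $J$ is a $P_0$-matrix and $I+J$ is nonsingular.

Put $\hat\xi=(I+J)^{-1}(\xi+\eta)$ and $\hat\zeta=-(D+\Theta)^{-1}C\hat\xi$. Then $L(\hat\xi,\hat\zeta)=(J\hat\xi,-\Theta\hat\zeta)$. With $p=\xi-\hat\xi$, $q=\zeta-\hat\zeta$ and $e=\omega+\Theta\zeta$, subtraction gives

$$L(p,q)=(-p,\ e-\Theta q).$$

Since $q_i(e_i-\Theta_iq_i)\le e_i^2/(4\Theta_i)$, (3.1) yields $|p|^2\le\frac\kappa4E(\zeta,\omega)$. Finally, $(\xi,\eta)-(\hat\xi,J\hat\xi)=(p,-p)$. ∎

*Proof of Theorem 2.* We first choose solutions that depend affinely on the argument. Prescribe, for each $i$, which of $z_i,w_i$ is to vanish. The triples $(y,t,z)$ such that $y\in W$, $t\ge0$, and $z$ is a solution of this type at $y+tx$ with $u=F(y)+tF(x)$ form a convex polyhedron. Over its projection onto $(y,t)$, the $z$ of least norm is a piecewise linear function.

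Thus, near the points $(y,0)$ with $y$ in the given open set, $W\times R_+$ is covered by finitely many full-dimensional polyhedra, each carrying an affine solution. The same holds for $x'$. Choose $y_0\in W$ in the open set so that $(y_0,0)$ lies on none of the bounding hyperplanes of these polyhedra other than $t=0$. We obtain affine functions

$$(z,w)(y,t)\quad\text{and}\quad(z',w')(y,t)$$

which solve (1.1) at $y+tx$ and $y+tx'$ respectively, with $u$ equal to the value of $F$, for all $y\in W$ near $y_0$ and all small $t\ge0$.

At $t=0$ these are two solutions for the same argument. Applying (3.1) to $(0,z-z')$ gives $z_iw'_i=z'_iw_i=0$ for all $i$. Hence their average $(\bar z,\bar w)(y)$ at $t=0$ is also a solution for $y$ near $y_0$. Define the disjoint sets

$$I_+=\{i:\bar z_i(y_0)>0\},\qquad I_-=\{i:\bar w_i(y_0)>0\}.$$

An affine function which is nonnegative near $y_0$ and zero at $y_0$ vanishes identically. Therefore

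$$\bar z_i\equiv0\ \text{ for }i\notin I_+,\qquad\bar w_i\equiv0\ \text{ for }i\notin I_-.\tag{3.3}$$

For small $t>0$ put $\zeta=(z-z')(y_0,t)/t$ and $\omega=(w-w')(y_0,t)/t$. Then

$$L(x-x',\zeta)=(F(x)-F(x'),\omega),\qquad\zeta_i\omega_i\le0\ \text{ for all }i.$$

Choose $\Theta_i=\Theta_i(t)>0$ as follows.

- If $\zeta_i\omega_i<0$, take $\Theta_i=-\omega_i/\zeta_i$.
- If $\omega_i=0$, and either $\zeta_i\ne0$ or $i\in I_+$, take $\Theta_i\le t$ with $\Theta_i\zeta_i^2\le t$.
- Otherwise $\zeta_i=0$. Take $\Theta_i\ge1/t$ with $\omega_i^2/\Theta_i\le t$.

Then $E(\zeta,\omega)\le mt$. We claim that, as $t\to0$,

$$\Theta_i\to0\ \text{ for }i\in I_+,\qquad\Theta_i\to\infty\ \text{ for }i\in I_-.\tag{3.4}$$

Let $i\in I_+$. Both $w_i$ and $w_i'$ vanish at $(y_0,0)$, so $\omega_i$ does not depend on $t$. If it is zero, then $\Theta_i\le t$. If not, one of $w_i(y_0,t),w'_i(y_0,t)$ is positive for all small $t>0$, and its complementary variable vanishes. The other of $z_i,z_i'$ is then positive at $(y_0,0)$. Thus $|\zeta_i|\to\infty$ and $\Theta_i\to0$. For $i\in I_-$, exchange the roles of $z$ and $w$.

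Given $y\in W$, let $\dot z,\dot w$ be the increments of the affine functions $\bar z,\bar w$ along $y$. Then $L(y,\dot z)=(F(y),\dot w)$, and by (3.3) and (3.4),

$$E(\dot z,\dot w)=\sum_{i\in I_+}\Theta_i\dot z_i^2+\sum_{i\in I_-}\dot w_i^2/\Theta_i\to0.$$

Let $J(t)$ be the matrix of Lemma 2. The distance from each vector named in the theorem to the graph of $J(t)$ tends to zero. Along some sequence $t\to0$ these graphs converge to an $n$-dimensional subspace, which has the required properties. ∎

## 4. A SPECIAL CLASS OF P-FUNCTIONS

**Notation.** For $v,v'\in R^2$ we write $[v,v']$ for their determinant.

A *fan* is a matrix $V=(v_1,\dots,v_k)$ whose columns go once around the origin of $R^2$, with $[v_j,v_{j+1}]>0$ for all $j$ (indices modulo $k$). We consider data

$$M=\begin{pmatrix}V&-N\\ R&H\end{pmatrix},$$

where $V$ is a fan, $N$ is 2 by $n$ of rank 2, $R=(r_1,\dots,r_k)$ is $n$ by $k$, and $H$ is $n$ by $n$. For each $x$ there is exactly one $\lambda\ge0$, supported on two consecutive indices, with $V\lambda=Nx$. Define

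$$F_M(x)=Hx+R\lambda.\tag{4.1}$$

These are precisely the continuous functions that are linear on each of the $k$ wedges $\{x:Nx\in\operatorname{cone}(v_j,v_{j+1})\}$. They satisfy (3.2) with $W=\ker N$, and their Jacobians are

$$J_j=H+(r_j,r_{j+1})(v_j,v_{j+1})^{-1}N.$$

Suppose that $H$ is a P-matrix. For a pair $(v,r)\in R^2\times R^n$ and $S\subseteq\{1,\dots,n\}$, put

$$v(S)=v+N_{\cdot S}(H_{SS})^{-1}r_S.$$

The vector $v_j(S)$ is the one belonging to $(v_j,r_j)$. If $v,v'$ are independent and $J=H+(r,r')(v,v')^{-1}N$, the identity $\det(I+XY)=\det(I+YX)$ gives

$$\det J_{SS}\cdot[v,v']=\det H_{SS}\cdot[v(S),v'(S)].\tag{4.2}$$

**Definition 1.** The data $M$ are *admissible* if $H$ is a P-matrix and $[v_j(S),v_{j+1}(S)]>0$ for all $j$ and $S$.

Admissibility is an open condition. When $H$ is a P-matrix, (4.2) shows that it is equivalent to the P-property of $F_M$.

### 4.1 An Example with Five Pieces

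Let $n=4$, $k=5$, and

$$
V=\begin{pmatrix}2&0&-1&-1&0\\1&3&7&-1&-1\end{pmatrix},\qquad
N=\begin{pmatrix}1&1&0&2\\-1&1&-2&1\end{pmatrix},
$$

$$
R=\begin{pmatrix}1&2&3&0&8\\-3&4&-12&-9&-2\\1&1&3&3&1\\99&0&0&0&0\end{pmatrix},\qquad
H=\begin{pmatrix}1&1000&4&-1\\-1000&1&-4&3\\0&0&1&-1\\0&0&0&1\end{pmatrix}.\tag{4.3}
$$

**Theorem 3.** *Let $M$ be the data (4.3), or any data sufficiently close to them. Then $F_M$ has the P-property. However, there is no system (1.1) with a sufficient matrix which has a solution with $u=F_M(x)$ for every $x$ in an open set meeting $\ker N$. In particular, $F_M$ has no P-representation.*

We prepare the proof with two lemmas about the data (4.3). For $r=(\rho_1,\rho_2,\rho_3,\rho_4)$, back substitution gives

$$
\begin{aligned}
v(\{3\})&=v+\rho_3(0,-2),\\
v(\{1\})&=v+\rho_1(1,-1),&v(\{1,3\})&=v(\{1\})+\rho_3(-4,2),\\
v(\{2\})&=v+\rho_2(1,1),&v(\{2,3\})&=v(\{2\})+\rho_3(4,2).
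\end{aligned}\tag{4.4}
$$

The last column of $N$ is $v_1$, and the first three entries of the last column of $H$ are those of $-r_1$. Hence

$$v(S\cup\{4\})=v(S)+\rho_4\,v_1(S)\quad\text{for }S\subseteq\{1,2,3\}.\tag{4.5}$$

**Lemma 3.** *The data (4.3) are admissible.*

*Proof.* The matrix $H$ is block triangular with P-matrices as diagonal blocks, so it is a P-matrix. By (4.5), adjoining 4 to $S$ multiplies $v_1(S)$ by 100 and leaves the other $v_j(S)$ unchanged. We may thus assume $S\subseteq\{1,2,3\}$. Six cases follow from (4.4):

| $S$ | $v_1(S),\dots,v_5(S)$ | $[v_j(S),v_{j+1}(S)]$ |
|---|---|---|
| ∅ | (2,1), (0,3), (−1,7), (−1,−1), (0,−1) | 6, 3, 8, 1, 2 |
| {3} | (2,−1), (0,1), (−1,1), (−1,−7), (0,−3) | 2, 1, 8, 3, 6 |
| {1} | (3,0), (2,1), (2,4), (−1,−1), (8,−9) | 3, 6, 2, 17, 27 |
| {1,3} | (−1,2), (−2,3), (−10,10), (−13,5), (4,−7) | 1, 10, 80, 71, 1 |
| {2} | (−1,−2), (4,7), (−13,−5), (−10,−10), (−2,−3) | 1, 71, 80, 10, 1 |
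| {2,3} | (3,0), (8,9), (−1,1), (2,−4), (2,−1) | 27, 17, 2, 6, 3 |

For the two remaining cases, let $S=\{1,2\}$ and $X=N_{\cdot S}(H_{SS})^{-1}$. The norm of $X$ is less than $\sqrt2/1000$, and

$$v(\{1,2\})=v+X\binom{\rho_1}{\rho_2},\qquad v(\{1,2,3\})=v(\{3\})+X\binom{\rho_1-4\rho_3}{\rho_2+4\rho_3}.$$

For every column of $R$, both vectors multiplied by $X$ have length less than 13. So these cases arise from the first two rows of the table by moving each vector by less than $0.02$. The vectors in those rows have length less than 8. Each determinant therefore changes by less than $0.33$ and stays positive. ∎

Now let

$$(v^*,r^*)=(v_1,r_1)-4(v_3,r_3)-4(v_4,r_4).\tag{4.6}$$

**Lemma 4.** *For the data (4.3), if $\rho_4=0$ and $[v^*(S),v(S)]\ge0$ for all $S$, then $(v,r)=0$.*

*Proof.* The preceding table and (4.5) give:

| $S$ | $v^*(S)$ | $v^*(S\cup\{4\})$ | a strictly positive combination of the two |
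|---|---|---|---|
| {1} | (−1,−12) | (296,−12) | (0,−1) |
| {2} | (91,58) | (−8,−140) | (0,−1) |
| {1,3} | (91,−58) | (−8,140) | (0,1) |
| {2,3} | (−1,12) | (296,12) | (0,1) |

Since $\rho_4=0$, we have $v(S\cup\{4\})=v(S)$. Let $h(S)$ be the first coordinate of $v(S)$, so that $h(S)=[(0,-1),v(S)]$. Combining the inequalities for $S$ and $S\cup\{4\}$, we obtain

$$h(\{1\})\ge0,\quad h(\{2\})\ge0,\quad h(\{1,3\})\le0,\quad h(\{2,3\})\le0.$$

In each row $v^*(S)$ and $v^*(S\cup\{4\})$ are independent, so equality forces $v(S)=0$. But (4.4) gives

$$h(\{1\})+h(\{2\})=h(\{1,3\})+h(\{2,3\}).$$

Thus equality holds throughout, and $v(S)=0$ for all four sets. From $v+\rho_1(1,-1)=v+\rho_2(1,1)=0$ we get $v=0$ and $\rho_1=\rho_2=0$. Then $v(\{1,3\})=0$ gives $\rho_3=0$. ∎

*Proof of Theorem 3.* Lemma 3 persists for nearby data. So does Lemma 4, by compactness of the unit sphere of pairs $(v,r)$ with $\rho_4=0$. The last entry of $r^*$, which is 99, remains nonzero. In particular $F_M$ has the P-property.

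Suppose that a system as in the statement exists. Choose $x,x'$ with $Nx=v_1$ and $Nx'=4(v_3+v_4)$. Let $\Lambda$ be the four-dimensional subspace given by Theorem 2 for $W=\ker N$.

The linear map $(\xi,\eta)\mapsto(N\xi,\eta-H\xi)$ has the two-dimensional kernel $\{(y,F_M(y)):y\in W\}$, which lies in $\Lambda$. It sends the chord determined by $x,x'$ to $(v^*,r^*)$. Take a basis of $\Lambda$ consisting of two vectors of this kernel, the chord, and a fourth vector with image $(v,r)$. After subtracting a multiple of the chord from the fourth vector, we have $\rho_4=0$ and $(v,r)\ne0$.

Write the basis as the columns of $\binom XU$, where $X$ and $U$ are 4 by 4. Let $\Delta_S$ be the determinant of the matrix whose $i$-th row is that of $U$ for $i\in S$ and that of $X$ otherwise. For a basis of the graph of a matrix $J$, this number is $\det J_{SS}\det X$. As $\Lambda$ is a limit of graphs of $P_0$-matrices, no two of the $\Delta_S$ have strictly opposite signs.

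We have $\det X=\gamma[v^*,v]$, where $\gamma\ne0$ depends only on $N$ and the first two basis vectors. If $[v^*,v]\ne0$, then $\Lambda$ is the graph of $H+(r^*,r)(v^*,v)^{-1}N$, and (4.2) gives

$$\Delta_S=\gamma\,\det H_{SS}\,[v^*(S),v(S)].$$

Both sides are linear in the fourth vector, so this identity also holds when $[v^*,v]=0$. Changing the sign of that vector if necessary, we obtain $[v^*(S),v(S)]\ge0$ for all $S$. This contradicts Lemma 4. ∎

**Corollary 1.** *For every $n\ge4$ there is a function $F$ on $R^n$, linear on each of five wedges and having the P-property, such that no $F'$ with $|F'(x)-F(x)|=o(|x|)$ as $|x|\to\infty$ has a representation with a sufficient matrix.*

*Proof.* Let $F$ be the product of the function $F_M$ defined by (4.3) and the identity of $R^{n-4}$. Suppose that some such $F'$ has a representation with a sufficient matrix. Set the last $n-4$ arguments to zero and delete the corresponding rows. We obtain a system with a sufficient matrix, solvable for all $x\in R^4$, whose solutions have $u=F_M(x)+o(|x|)$.

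Fix $x\ne0$. The pairs $(t,z)$ such that $t\ge0$ and $z$ is a solution at $tx$ form finitely many convex polyhedra. On one of them $t$ is unbounded, so it has a recession direction $(1,z^1)$. Then $z^1$ solves the system with $a=0$, $b=0$ at $x$, and it gives $u=F_M(x)$. For $x=0$ take $z^1=0$. This contradicts Theorem 3. ∎

**Remark.** Sufficient matrices cannot be replaced by $P_0$-matrices in these statements, because every piecewise linear function has a representation with a $P_0$-matrix. Indeed, its components are maxima of minima of affine functions [11]. Evaluate them as in Section 2.2 at a copy $p-q$ of $x$, where $p,q$ are auxiliary vectors whose rows in (1.1b) vanish. Impose $p-q=x$ by rows $w=\pm(x-p+q)$ whose complementary variables occur nowhere. In a suitable order, $L$ is triangular with diagonal entries 0 and 1.

### 4.2 The Number of Sectors

By theorems of Kuhn and Löwen [9] and Scholtes [11], Jacobian determinants of one nonzero sign make a piecewise linear map a homeomorphism, provided that at most four cells of the subdivision meet at each face of codimension two. The same number decides our problem for fans.

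**Theorem 4.** *Let $V$ be any fan with $k$ columns.*

*(a) If $k\le4$, then for every $n$, each function $F_M$ with this fan and with the P-property has a P-representation.*

*(b) If $k\ge5$, then for some $n$ there is a function $F_M$ with this fan which has the P-property and no P-representation.*

*Proof.* (a) Subdividing a sector if necessary, assume $k=4$. Write $\lambda=(w_1,w_2,z_1,z_2)$. The conditions on the sign and support of $\lambda$ are then exactly (1.1c). Solving $V\lambda=Nx$ for $w$ turns (4.1) into a representation with $D=-(v_1,v_2)^{-1}(v_3,v_4)$.

The nonempty principal minors of $D$ are $[v_2,v_3]$, $[v_4,v_1]$ and $[v_3,v_4]$, each divided by $[v_1,v_2]$. They are positive. By Schur's formula, every principal minor of $L$ is a principal minor of $D$ times a principal minor of one of the four Jacobians. So $L$ is a P-matrix.

(b) Subdivide a sector of (4.3) to obtain admissible data $M'$ with $k$ rays that define the same function. We join $M'$ to data $M_0$ with the prescribed fan by a path of admissible data, in three stages.

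1. Replace $H$ by $H+\tau I$ and let $\tau$ increase. This preserves the P-property.
2. For large $\tau$, shrink $R$ linearly to zero. Throughout this stage every $v_j(S)$ stays within $O(1/\tau)$ of $v_j$.
3. With $R=0$, move the fan to the prescribed one. This is possible because the sector angles range over a convex set, while the lengths and the initial direction are free.

Since admissibility is open, there is a finite sequence of admissible data $M_0,M_1,\dots,M_\ell=M'$ in which consecutive terms differ in one entry. Write $M_i-M_{i-1}=p_iq_i^T$, and put $P=(p_1,\dots,p_\ell)$ and $Q=(q_1,\dots,q_\ell)$. For $\varepsilon>0$ let $G$ be the nonsingular $\ell$ by $\ell$ matrix with entries $G_{hi}=(\varepsilon i)^{h-1}$, and define

$$\tilde M=\begin{pmatrix}M_0&-PG\\ G^TQ^T&G^TG\end{pmatrix}.$$

These are data with the prescribed fan and with $n=4+\ell$.

Let $\alpha$ be a set of new indices. Delete the other new indices from $\tilde M$ and take the Schur complement of $(G^TG)_{\alpha\alpha}$. The result is

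$$M^\alpha=M_0+P\,\Pi_\alpha Q^T,$$

where $\Pi_\alpha$ is the orthogonal projection onto the column space of $G_{\cdot\alpha}$.

The first $|\alpha|$ rows of $G_{\cdot\alpha}$ form a nonsingular Vandermonde matrix, and row $h$ carries the factor $\varepsilon^{h-1}$. The column space is therefore the graph, over the first $|\alpha|$ coordinates, of a matrix with entries $O(\varepsilon)$. Hence $\Pi_\alpha$ tends to the projection onto those coordinates, and $M^\alpha\to M_{|\alpha|}$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that all $M^\alpha$ are admissible.

Let $S\subseteq\{1,\dots,4\}$. By the quotient formula for Schur complements [2],

$$\det\tilde H_{S\cup\alpha,\,S\cup\alpha}=\det(G^TG)_{\alpha\alpha}\,\det H^\alpha_{SS}>0,$$

and the vectors $v_j(S\cup\alpha)$ of $\tilde M$ are the vectors $v_j(S)$ of $M^\alpha$. Thus $\tilde M$ is admissible, and $F_{\tilde M}$ has the P-property.

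When $\alpha$ consists of all new indices, $\Pi_\alpha=I$ and $M^\alpha=M'$. So setting the last $\ell$ components of $F_{\tilde M}$ to zero and eliminating its last $\ell$ arguments leaves $F_{M'}$. By the observation after Proposition 1, a P-representation of $F_{\tilde M}$ would give one of $F_{M'}$. Theorem 3 excludes this. ∎

Two questions remain open. One is whether every function on $R^3$ with the P-property has a P-representation. The other is whether the function (4.3) can be approximated uniformly on *bounded* sets by functions with P-representations; Corollary 1 excludes only approximation on the whole space.

## REFERENCES

1. M. Borzechowski, J. Fearnley, S. Gordon, R. Savani, P. Schnider and S. Weber, "Two choices are enough for P-LCPs, USOs, and colorful tangents," *Proceedings of ICALP* (2024).
2. R. W. Cottle, J. S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press (Boston 1992).
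3. R. W. Cottle, J. S. Pang and V. Venkateswaran, "Sufficient matrices and the linear complementarity problem," *Linear Algebra and its Applications* 114/115 (1989) 231–249.
4. B. C. Eaves and C. E. Lemke, "Equivalence of LCP and PLS," *Mathematics of Operations Research* 6 (1981) 475–484.
5. T. Fujisawa and E. S. Kuh, "Piecewise-linear theory of nonlinear networks," *SIAM Journal on Applied Mathematics* 22 (1972) 307–328.
6. A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, "Solving piecewise linear systems in abs-normal form," *Linear Algebra and its Applications* 471 (2015) 500–530.
7. I. Kaneko, "A linear complementarity problem with an n by 2n 'P'-matrix," *Mathematical Programming Study* 7 (1978) 120–141.
8. I. Kaneko and J. S. Pang, "Some n by dn linear complementarity problems solvable by a principal pivoting algorithm with applications," Management Sciences Research Report No. 435, Carnegie-Mellon University (April 1979).
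9. D. Kuhn and R. Löwen, "Piecewise affine bijections of $R^n$, and the equation $Sx^+-Tx^-=y$," *Linear Algebra and its Applications* 96 (1987) 109–129.
10. I. W. Sandberg and A. N. Willson, Jr., "Some theorems on properties of DC equations of nonlinear networks," *Bell System Technical Journal* 48 (1969) 1–34.
11. S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer (New York 2012).
12. H. Väliaho, "$P_*$-matrices are just sufficient," *Linear Algebra and its Applications* 239 (1996) 103–108.
13. W. M. G. van Bokhoven, *Piecewise-Linear Modelling and Analysis*, Kluwer (Deventer 1981).
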